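\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}

\DeclareMathOperator*{\argmin}{Argmin}
\DeclareMathOperator{\Sgn}{Sgn}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\C}{\mathbf{C}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{A short proof of the Sparsity Inequality\\ for the Smooth-Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Smooth-Lasso in Gaussian linear regression with more covariates than observations, and give a short proof of Hebiri's Sparsity Inequality. The coherence assumption enters through one linear inequality, so that no augmented data, cone condition or restricted eigenvalue is needed. The original statement is false as printed, because of two slips in the calibration of the tuning parameters. With the fusion parameter that the original proof uses, we obtain the announced rates and confidence level for every tuning constant $\kappa_1>15\sqrt2/7$, and all the announced constants for $\kappa_1\ge5\sqrt2$. An example shows that neither threshold can be lowered. The printed fusion parameter is covered as well when the rate in the bound is small. The same argument gives the sup-norm bound and sign recovery.
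\end{abstract}

\section{Introduction}

Our setting is the regression model
\begin{equation}\label{model}
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathbf I_n),
\end{equation}
with a deterministic $n\times p$ design $X$ and a sparse unknown vector $\beta^*\in\mathbb R^p$. Write $\ip{a}{b}=n^{-1}\sum_i a_ib_i$, and let $\|\cdot\|_n$ be the associated norm. The \emph{Smooth-Lasso} (\emph{S-Lasso}) of Hebiri \cite{Hebiri} adds a quadratic fusion term to the Lasso criterion \cite{Tib}:
\begin{equation}\label{crit}
\hat\beta\in\argmin_{\beta\in\mathbb R^p}\Big\{\|Y-X\beta\|_n^2+\lambda|\beta|_1+\mu\sum_{j=2}^p(\beta_j-\beta_{j-1})^2\Big\}.
\end{equation}
We take as the main theorem of \cite{Hebiri} its Sparsity Inequality (Theorem~4 there), which bounds the prediction error and the $l_1$ error under a coherence assumption. We also treat its two high dimensional companions, on the sup-norm and on signs. The results for fixed $p$ are not considered here.

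The proof in \cite{Hebiri} follows Bunea, Tsybakov and Wegkamp \cite{BTW}. It bounds the $l_2$ norm of the error on the support of $\beta^*$, and then solves a quadratic inequality to return to the $l_1$ norm. Hebiri and van de Geer \cite{HvdG} later analyzed the estimator as a Lasso on augmented data, under a condition of restricted eigenvalue type. We avoid the $l_2$ norm of the error altogether. Applying the Gram matrix to a sign vector bounds the $l_1$ error on the support directly, and this bound is substituted into the optimality condition.

The tools have precedents. Linear inequalities of this kind are central in Juditsky and Nemirovski \cite{JN}, who also derive them from mutual incoherence. Related arguments appear in \cite{Lounici,LiChen}, and the use of signs recalls the inexact dual certificates of \cite{CP}. Starting from the optimality condition is as in \cite{KLT}. Projecting the noise on the relevant covariates is as in \cite{DHL}. The use of Gaussian concentration to separate the confidence level from $\lambda$ is due to Bellec, Lecu\'e and Tsybakov \cite[Proposition~3.2]{BLT} and Bellec and Tsybakov \cite{BT}. Our contribution is the short route to the S-Lasso bounds, together with the range of parameters in which they are true. This second point matters because Theorem~4 of \cite{Hebiri} does not hold exactly as printed, so what we prove is a corrected statement.

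Section~\ref{sec:proc} fixes the notation and Section~\ref{sec:res} states the results. Section~\ref{sec:comp} shows that the corrections are necessary and compares the proofs. The upper bounds are proved in Appendix~A. The counterexamples, on which these proofs do not depend, are in Appendix~B.

\section{The S-Lasso procedure}\label{sec:proc}

As in \cite{Hebiri}, the columns $\xi_1,\dots,\xi_p$ of $X$ are centered and satisfy $\|\xi_j\|_n=1$. Centering $Y$ then has no effect on \eqref{crit}. Put
\[
\C=n^{-1}X'X,\qquad \A=\{j:\beta_j^*\ne0\},\qquad s=|\A|,
\]
and assume $p\ge2$ and $s\ge1$. For $v\in\mathbb R^p$, the vector $v_\A$ agrees with $v$ on $\A$ and vanishes elsewhere. Let $\J$ be the difference matrix, given by $(\J\beta)_1=0$ and $(\J\beta)_j=\beta_{j-1}-\beta_j$ for $j\ge2$. With $\Jt=\J'\J$, the fusion penalty is $\mu\|\J\beta\|_2^2=\mu\beta'\Jt\beta$.

The minimizer in \eqref{crit} need not be unique, and all our statements apply to every minimizer. Each one satisfies the optimality condition
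\begin{equation}\label{kkt}
n^{-1}X'(Y-X\hat\beta)=\frac\lambda2\,z+\mu\Jt\hat\beta
\end{equation}
for some $z$ with $\|z\|_\infty\le1$ and $z_j=\Sgn(\hat\beta_j)$ whenever $\hat\beta_j\neq0$. Throughout, we write
\[
h=\hat\beta-\beta^*,\qquad r_n=\sqrt{\log(p)/n},\qquad \lambda=\kappa_1\sigma r_n .
\]

\section{Theoretical results in high dimension}\label{sec:res}

\subsection{Sparsity Inequality}

The assumptions are those of \cite{Hebiri}.
\begin{itemize}
\item \emph{Assumption (A1). For some $L_1>0$, we have $\|\J\beta^*\|_2^2\le L_1s\log p$.}
\item \emph{Assumption (A2). For all $j\in\A$ and $k\ne j$, we have $|(\C)_{j,k}|\le 1/(16s)$.}
\end{itemize}
Under these assumptions, Theorem~4 of \cite{Hebiri} asserts that, with probability greater than $1-p^{1-\kappa_1^2/8}$,
\begin{align}
\|Xh\|_n^2&\le c_2\,s\,r_n^2, & c_2&=(16\kappa_1^2+L_1\kappa_2)\sigma^2,\label{SI2}\\
|h|_1&\le c_1\,s\,r_n, & c_1&=(16\kappa_1+L_1\kappa_2/\kappa_1)\sigma.\label{SI1}
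\end{align}
It is stated for $p\ge n$, $\kappa_1>2\sqrt2$, any $\kappa_2>0$, and $\mu=\kappa_2\sigma^2\sqrt{\log p}/n$.

There are two slips in this calibration. First, the proof bounds $\mu\|\J\beta^*\|_2^2$ by $L_1\kappa_2\sigma^2sr_n^2$, which is what (A1) gives for $\mu=\kappa_2\sigma^2/n$. Second, the union bound in Lemma~5 of \cite{Hebiri} gives the exponent $1-\kappa_1^2/32$ and not $1-\kappa_1^2/8$, so it is informative only for $\kappa_1>4\sqrt2$.

The correct statement involves the number
\begin{equation}\label{gamma}
\gamma=\frac14\Big(7-\frac{15\sqrt2}{\kappa_1}\Big).
\end{equation}
It is positive exactly when $\kappa_1>\kappa_0:=15\sqrt2/7\approx3.03$, to be compared with $2\sqrt2\approx2.83$. It equals $1/2$ at $\kappa_1=3\sqrt2$ and $1$ at $\kappa_1=5\sqrt2$.

\begin{thm}\label{th:main}
Let $\kappa_1>\kappa_0$ and $\mu\ge0$, and put $B=\mu\|\J\beta^*\|_2^2$. Under Assumption~(A2), with probability at least $1-\frac12p^{-\kappa_1^2/8}$,
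\begin{equation}\label{main1}
\|Xh\|_n^2\le4\lambda^2s+B/2\qquad\text{and}\qquad \gamma|h|_1\le4\lambda s+B/\lambda .
\end{equation}
If in addition $\mu\|\Jt\beta^*\|_\infty\le\gamma\lambda/8$, then on the same event
\begin{equation}\label{main2}
\|Xh\|_n^2\le4\lambda^2s\qquad\text{and}\qquad\gamma|h|_1\le8\lambda s .
\end{equation}
\end{thm}

Substituting either value of $\mu$ gives the Sparsity Inequality in its original form.

\begin{cor}\label{cor:SI}
Let $\kappa_1>\kappa_0$ and assume (A1) and (A2). The following hold with probability greater than $1-p^{1-\kappa_1^2/8}$.
\begin{itemize}
\item[(a)] If $\mu=\kappa_2\sigma^2/n$, then \eqref{SI2} holds, and \eqref{SI1} holds with $c_1/\gamma$ in place of $c_1$. In particular, both hold as printed when $\kappa_1\ge5\sqrt2$.
\item[(b)] If $\mu=\kappa_2\sigma^2\sqrt{\log p}/n$ and $sr_n^2\le\gamma^2\kappa_1^2/(128L_1\kappa_2^2\sigma^2)$, then \eqref{SI2} holds, and \eqref{SI1} holds with $c_1/(2\gamma)$ in place of $c_1$. In particular, both hold as printed when $\kappa_1\ge3\sqrt2$.
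\end{itemize}
\end{cor}

For the value of $\mu$ in (b) and no restriction on $sr_n^2$, part (a) applies with $\kappa_2\sqrt{\log p}$ in place of $\kappa_2$.

\subsection{Sup-norm bound and variable selection}

Here the coherence assumption of \cite{Hebiri} concerns the matrix $K_n=\C+\mu\Jt$.
\begin{itemize}
\item \emph{Assumption (A3). For all $j\ne k$, we have $|(K_n)_{j,k}|\le1/(16s)$.}
\item \emph{Assumption (A4). For some $c_l>0$, we have $\min_{j\in\A}|\beta_j^*|>c_l\,r_n$.}
\end{itemize}
As in \cite{Hebiri}, $L_2$ denotes a number such that $\|\Jt\beta^*\|_\infty\le L_2\log p$.

\begin{thm}\label{th:sup}
Let $p\ge n$, $\kappa_1>\kappa_0$ and $\mu=\kappa_3\sigma/\sqrt{n\log p}$ with $\kappa_3>0$. Assume (A1) and (A3). There is a constant $\tilde c$, depending only on $\sigma,\kappa_1,\kappa_3,L_1,L_2$, such that with probability greater than $1-p^{1-\kappa_1^2/8}$,
\[
\|\hat\beta-\beta^*\|_\infty\le\tilde c\,r_n .
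\]
If (A4) also holds with $c_l\ge2\tilde c$, then on the same event the thresholded estimator $\big(\hat\beta_j\,\mathbb I(|\hat\beta_j|>\tilde cr_n)\big)_j$ has the same sign vector as $\beta^*$.
\end{thm}

\begin{rmq}
This corresponds to Theorems~5 and~6 of \cite{Hebiri}. The constant printed there contains undefined symbols, and our proof supplies an explicit one of its own. Our range of $\kappa_1$ contains the range $\kappa_1>4\sqrt2$ in which the union bound of \cite{Hebiri} is informative. We make no claim on the sup-norm for $\kappa_1\le\kappa_0$.
\end{rmq}

\section{Optimality, extension and comparison}\label{sec:comp}

The corrections made above cannot be avoided. We say that \eqref{SI1} \emph{fails} if it is violated with probability arbitrarily close to one for suitable $p\ge n$, $X$ and $\beta^*$ satisfying (A1) and (A2).

\begin{prop}\label{pr:sharp}
Fix $\sigma>0$ and $\kappa_1>0$.
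\begin{itemize}
\item[(i)] If $\kappa_1<\kappa_0$, then \eqref{SI1} fails for both values of $\mu$ in Corollary~\ref{cor:SI}, for any fixed $\kappa_2,L_1$ and any constant in place of $c_1$.
\item[(ii)] If $\kappa_1<5\sqrt2$ and $\mu=\kappa_2\sigma^2/n$, then \eqref{SI1} with the printed $c_1$ fails for suitable $\kappa_2,L_1$.
\item[(iii)] If $\mu=\kappa_2\sigma^2\sqrt{\log p}/n$ and $sr_n^2$ is unrestricted, then \eqref{SI1} fails for any fixed $\kappa_2,L_1$ and any constant in place of $c_1$.
\end{itemize}
\end{prop}

In (ii), the numbers $\kappa_2$ and $L_1$ are chosen together with $n$. This is legitimate because the inequality is non-asymptotic and is claimed for all their values. Both thresholds in Corollary~\ref{cor:SI}(a) are therefore exact. We do not treat the endpoint $\kappa_1=\kappa_0$, and we do not claim that the value $3\sqrt2$ in (b) is optimal.

The proof of Theorem~\ref{th:main} uses no property of $\J$. The theorem thus holds for every positive semidefinite quadratic penalty, including that of the Elastic-Net.

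We now compare the proofs. The argument of \cite{Hebiri} takes from \cite{BTW} a bound on $\|h_\A\|_2^2$. It turns this into a quadratic inequality for $|h_\A|_1$, with coefficients involving $|h|_1$ and $\|Xh\|_n$, and solves it. The three lines of Lemma~\ref{lm:coh} below replace all these steps. The approach of \cite{HvdG} assumes an eigenvalue bound on a cone that depends on $\mu$ and $\beta^*$. Passing from coherence to such a bound takes a separate argument, as in \cite[Lemma~2]{Lounici} or \cite{Bunea}, and one must also check that the error lies in the cone. Lemma~\ref{lm:coh} holds on all of $\mathbb R^p$, so the proof of Theorem~\ref{th:main} needs neither step. For the sup-norm, the eigenvalue computation and the second quadratic inequality of \cite{Hebiri} are replaced by the elimination of $|h|_1$ between two linear inequalities.

The only result we quote is the Gaussian isoperimetric inequality. It serves to reach the announced confidence level, which the original argument does not reach. For the level that the original argument does give, a union bound suffices (Remark~\ref{rq:union}).

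\section{Conclusion}

The high dimensional bounds for the S-Lasso follow from the optimality condition, one bound on the noise and one linear consequence of coherence. For the Sparsity Inequality, this short argument also gives the exact thresholds on the tuning constant: $15\sqrt2/7$ for the $l_1$ rate and $5\sqrt2$ for the original constants.

\section*{Appendix A.}

This appendix proves the results of Section~\ref{sec:res}. Put
\[
\tau=\lambda/2,\qquad t=\sqrt2\,\sigma r_n=\sqrt2\,\lambda/\kappa_1 .
\]
Then $t<\tau$ for $\kappa_1>\kappa_0$, and \eqref{gamma} reads
\begin{equation}\label{gid}
16(\tau-t)-(\lambda-t)=4\gamma\lambda .
\end{equation}
We use two standard Gaussian facts.
\begin{itemize}
\item[(G1)] If $Z\sim\mathcal N(0,1)$ and $x\ge\sqrt{2\log2}$, then $\PP(|Z|>x)\le\frac12e^{-x^2/2}$. Indeed, $e^{x^2/2}\PP(|Z|>x)=\sqrt{2/\pi}\int_0^\infty e^{-xy-y^2/2}dy$ decreases in $x$ and is below $0.48$ at $x=\sqrt{2\log 2}$.
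\item[(G2)] (Isoperimetry \cite{Borell}.) If $E\subset\mathbb R^n$ is closed and $\PP(\varepsilon\in E)\ge\frac12$, then for $d>0$ the $\|\cdot\|_n$-distance from $\varepsilon$ to $E$ exceeds $d$ with probability at most $\frac12e^{-nd^2/(2\sigma^2)}$.
\end{itemize}

\begin{lm}\label{lm:coh}
Under (A2), every $v\in\mathbb R^p$ satisfies $|v_\A|_1\le\frac14\sqrt{17s}\,\|Xv\|_n+\frac1{16}|v|_1$.
\end{lm}

\begin{proof}
Let $u=\Sgn(v_\A)$. By (A2), $\|\C u-u\|_\infty\le1/16$. Hence
\[
|v_\A|_1=u'v\le\ip{Xu}{Xv}+|v|_1/16\qquad\text{and}\qquad\|Xu\|_n^2=u'\C u\le17s/16 .
\]
The Cauchy--Schwarz inequality concludes.
\end{proof}

\begin{lm}\label{lm:noise}
With probability at least $1-\frac12p^{-\kappa_1^2/8}$, every $v\in\mathbb R^p$ satisfies
\[
\ip{\varepsilon}{Xv}\le t\,|v_{\A^c}|_1+(t\sqrt s+\tau)\|Xv\|_n .
\]
\end{lm}

\begin{proof}
Let $P$ be the orthogonal projector onto the span of $(\xi_j)_{j\in\A}$. Take a $\|\cdot\|_n$-orthonormal basis of this span, together with the vectors $\xi_j-P\xi_j$ for $j\notin\A$. These are at most $p$ vectors $q$, each with $\|q\|_n\le1$. Let $E$ be the set of $x\in\mathbb R^n$ such that $|\ip xq|\le t$ for all of them. By (G1) and a union bound, $\PP(\varepsilon\in E)\ge\frac12$. For $x\in E$,
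\[
\ip x{Xv}=\sum_{j\notin\A}v_j\ip{x}{\xi_j-P\xi_j}+\ip{Px}{Xv}\le t\,|v_{\A^c}|_1+t\sqrt s\,\|Xv\|_n .
\]
By (G2), with the stated probability there is an $x\in E$ with $\|\varepsilon-x\|_n\le\tau$. Replacing $x$ by $\varepsilon$ costs at most $\tau\|Xv\|_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Multiply \eqref{kkt} by $h'$. Since $z_jh_j=|h_j|$ for $j\notin\A$, we get
\[
\|Xh\|_n^2\le\ip\varepsilon{Xh}+\tau\big(|h_\A|_1-|h_{\A^c}|_1\big)+F,
\]
where the fusion term $F=-\mu(\J\beta^*)'\J h-\mu\|\J h\|_2^2$ satisfies
\begin{equation}\label{F}
F=B/4-\mu\|\J(h+\beta^*/2)\|_2^2\le B/4\qquad\text{and}\qquad F\le-\mu h'\Jt\beta^* .
\end{equation}
On the event of Lemma~\ref{lm:noise}, writing $|h_{\A^c}|_1=|h|_1-|h_\A|_1$ gives
\begin{equation}\label{basic}
\|Xh\|_n^2+(\tau-t)|h|_1\le(\lambda-t)|h_\A|_1+(t\sqrt s+\tau)\|Xh\|_n+F .
\end{equation}
Now substitute Lemma~\ref{lm:coh}. By \eqref{gid}, and because $\frac14(\lambda-t)\sqrt{17s}+t\sqrt s+\tau\le2\lambda\sqrt s$,
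\begin{equation}\label{master}
\|Xh\|_n^2+\frac{\gamma\lambda}4|h|_1\le2\lambda\sqrt s\,\|Xh\|_n+F .
\end{equation}
The product $2\lambda\sqrt s\,\|Xh\|_n$ is at most $\frac12\|Xh\|_n^2+2\lambda^2s$, and also at most $\|Xh\|_n^2+\lambda^2s$. With $F\le B/4$, these two estimates give the two bounds in \eqref{main1}. Under the additional hypothesis, \eqref{F} gives $F\le\gamma\lambda|h|_1/8$, and the same two estimates give \eqref{main2}.
\end{proof}

\begin{rmq}\label{rq:union}
One may instead take $t=\lambda/4$ and work on the event $\{\varepsilon\in E\}$. For $\kappa_1>4\sqrt2$, the union bound alone then gives Theorem~\ref{th:main} with $13/16$ in place of $\gamma$ and with probability at least $1-p^{1-\kappa_1^2/32}$.
\end{rmq}

\begin{proof}[Proof of Corollary~\ref{cor:SI}]
In case (a), Assumption (A1) gives $B\le L_1\kappa_2\sigma^2sr_n^2$, and we apply \eqref{main1}. In case (b), the columns of $\J$ have Euclidean norm at most $\sqrt2$, so
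\[
\mu\|\Jt\beta^*\|_\infty\le\mu\sqrt{2L_1s\log p}=\kappa_2\sigma^2r_n\sqrt{2L_1sr_n^2}\le\gamma\lambda/8,
\]
and we apply \eqref{main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sup}]
Intersect the event of Lemma~\ref{lm:noise} with $\{\|n^{-1}X'\varepsilon\|_\infty\le\tau\}$. By (G1), the complement has probability at most $\frac12(1+p)p^{-\kappa_1^2/8}<p^{1-\kappa_1^2/8}$.

Put $b=\mu\Jt\beta^*$. Condition \eqref{kkt} reads $K_nh=n^{-1}X'\varepsilon-\tau z-b$. The diagonal entries of $K_n$ are at least $1$, so (A3) gives
\[
\|h\|_\infty\le\lambda+\|b\|_\infty+\frac{|h|_1}{16s}.
\]
Inequalities \eqref{F} and \eqref{basic} did not use (A2). Since $t\sqrt s+\tau\le\lambda\sqrt s$, the latter gives
\[
(\tau-t)|h|_1\le(\lambda-t)s\|h\|_\infty+\lambda^2s/4+F .
\]
Eliminate $|h|_1$ between these two inequalities. Using \eqref{gid}, $16(\tau-t)\le8\lambda$ and $\|b\|_\infty\le\kappa_3\sigma L_2r_n$, we obtain
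\[
4\gamma\|h\|_\infty\le Dr_n+\frac F{\lambda s},\qquad D=\sigma(9\kappa_1+8\kappa_3L_2).
\]

It remains to bound $F$. Put $\ell=2L_1\kappa_3^2/(\gamma\kappa_1)^2$ and note that $\mu=\kappa_3\lambda/(\kappa_1\log p)$. Suppose first that $\log p\ge\ell$. As $\J\beta^*$ has at most $2s$ non-zero entries, (A1) gives
\[
|b|_1\le2\mu|\J\beta^*|_1\le2\mu s\sqrt{2L_1\log p}\le2\gamma\lambda s .
\]
Hence $F\le|b|_1\|h\|_\infty\le2\gamma\lambda s\|h\|_\infty$, and $\|h\|_\infty\le Dr_n/(2\gamma)$. If $\log p<\ell$, then $n\le p<e^\ell$, so $1\le2e^{\ell/2}r_n$, and we use $F/(\lambda s)\le B/(4\lambda s)\le\kappa_3L_1/(4\kappa_1)$. In both cases the bound holds with
\[
\tilde c=\frac D{2\gamma}+\frac{\kappa_3L_1e^{\ell/2}}{8\gamma\kappa_1}.
\]

Finally, $|\hat\beta_j|\le\tilde cr_n$ for $j\notin\A$, while (A4) gives $\Sgn(\beta_j^*)\hat\beta_j>\tilde cr_n$ for $j\in\A$. Thresholding therefore recovers the signs.
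\end{proof}

\section*{Appendix B.}

This appendix proves Proposition~\ref{pr:sharp}. The main example combines two known effects. Shrinking the relevant coefficients correlates the residual with the irrelevant covariates \cite{ZhaoYu}, and a threshold below the noise level lets many of these covariates in \cite{Bellec}. We keep the notation $\tau$ and $t$, and we now allow $\gamma\le0$.

\begin{lm}\label{lm:ex}
Fix $\sigma,\kappa_1>0$ and $g\ge0$ with $g>\gamma$. There are an integer $s$ and, for all large $p=n$, a design and a vector $\beta^*$ satisfying (A2) and $\|\J\beta^*\|_2=\lambda\log p$, with the following property. If $\mu\log p\to8gs$, then $|h|_1>8s\lambda\log p$ with probability tending to one.
\end{lm}

\begin{proof}
Define
\[
\nu=\Big(1-\frac1{16(15s+1)}\Big)^{1/2},\qquad\omega=\frac{14s+1-8gs}{15s+1}.
\]
As $s\to\infty$, we have $\nu\to1$ and $\omega\to(14-8g)/15$. The last limit is smaller than $2\sqrt2/\kappa_1=t/\tau$ because $g>\gamma$. So we can fix $s$ and $\theta\in(0,1)$ such that $\eta:=\theta\nu t/\tau-\omega>0$.

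\emph{The design.} We work in the $(n-1)$-dimensional space of centered vectors, with the inner product $\ip\cdot\cdot$. Choose unit vectors $\xi_1,\dots,\xi_s$ with pairwise inner products $-1/(16s)$; this Gram matrix is positive definite. Let $e_{s+1},\dots,e_{n-1}$ be an orthonormal basis of their orthogonal complement. The vector $w=(\xi_1+\dots+\xi_s)/(15s+1)$ satisfies $\ip w{\xi_j}=1/(16s)$ for $j\le s$, and $\|w\|_n^2=1-\nu^2$. With $T=\{s+2,\dots,n-2\}$, set
\[
\xi_{s+1}=e_{s+1},\qquad\xi_k=w+\nu e_k\quad(k\in T),\qquad\xi_{n-1}=\xi_n=e_{n-1}.
\]
Let $\beta_j^*=a:=\lambda\log p$ for $j\le s$, and $\beta_j^*=0$ otherwise. Then (A2) holds and $\|\J\beta^*\|_2=a$.

\emph{The noise.} Let $T_0=\{k\in T:\ip{e_k}\varepsilon\ge\theta t\}$. Its cardinality is binomial with mean $p^{1-\theta^2+o(1)}$. Hence, with probability tending to one,
\[
|T_0|\ge p^{(1-\theta^2)/2}\qquad\text{and}\qquad\max_{j\le s+1}|\ip{\xi_j}\varepsilon|\le\lambda .
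\]
On this event, suppose that $|h|_1\le8sa$. We derive a contradiction for large $p$. All the $O(\cdot)$ and $o(\cdot)$ terms below have deterministic bounds.

\emph{The relevant coordinates.} We have $\mu\|\Jt\hat\beta\|_\infty\le4\mu(1+8s)a=O(\lambda)$. So \eqref{kkt} gives $(\C h)_j=O(\lambda)=o(a)$ for $j\le s+1$. As $\xi_{s+1}$ is orthogonal to the other columns, $\hat\beta_{s+1}=(\C h)_{s+1}=o(a)$. For $j\le s$,
\[
|h_j|\le|(\C h)_j|+\frac{|h|_1}{16s}\le\frac a2+o(a),
\]
so $\hat\beta_j\ge a/2-o(a)>0$ and $z_j=1$. Write $\hat\varepsilon=\varepsilon-Xh$ for the residual, and sum the first $s$ rows of \eqref{kkt}. The fusion terms telescope, which gives
\[
(15s+1)\ip w{\hat\varepsilon}=s\tau+\mu(\hat\beta_s-\hat\beta_{s+1})\ge\big(s+8gs-o(1)\big)\tau .
\]
Equivalently, $\ip w{\hat\varepsilon}-\tau\ge-(\omega+o(1))\tau$.

\emph{The irrelevant coordinates.} For $k\in T$, we have $\ip{e_k}{Xh}=\nu h_k$ and $(\Jt\beta^*)_k=0$. Thus, for $k\in T_0$, row $k$ of \eqref{kkt} gives
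\[
\nu^2h_k+\mu(\Jt h)_k=\nu\ip{e_k}\varepsilon+\ip w{\hat\varepsilon}-\tau z_k\ge(\eta-o(1))\tau .
\]
Summing over $T_0$, we find $(1+4\mu)|h|_1\ge(\eta-o(1))\tau p^{(1-\theta^2)/2}$. This contradicts $|h|_1\le16s\tau\log p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
(i) Here $\gamma<0$, so Lemma~\ref{lm:ex} applies with $g=0$. For $p=n$, both values of $\mu$ satisfy $\mu\log p\to0$. Assumption (A1) holds for large $n$ since $\lambda\log p\to0$. The lemma gives $|h|_1/(sr_n)>8\kappa_1\sigma\log p$, which is unbounded.

(ii) Here $\gamma<1$. Apply Lemma~\ref{lm:ex} with $\max(\gamma,0)<g<1$ and $\mu=8gs/\log p$. For each $n$, define $\kappa_2$ by $\mu=\kappa_2\sigma^2/n$, and $L_1$ by equality in (A1). Then
\[
c_1sr_n=16\lambda s+B/\lambda=16\lambda s+8gs\lambda\log p,
\]
which is smaller than $8s\lambda\log p$ for large $p$.

(iii) Fix $n\ge3$ with $n>4c_1^2/L_1$, and let $p\to\infty$. Take $\xi_2=\dots=\xi_p$ orthogonal to $\xi_1$, and $\beta^*=(a,0,\dots,0)'$ with $a=\sqrt{L_1\log p}$. Then (A1) and (A2) hold with $s=1$. Eventually $\mu\ge16$, and $\|\varepsilon\|_n\le a$ with probability tending to one. Comparing $\hat\beta$ with $0$ in \eqref{crit} then gives $\mu(\hat\beta_1-\hat\beta_2)^2\le\|Y\|_n^2\le4a^2$. Therefore $|h|_1\ge|h_1-h_2|\ge a/2>c_1r_n$.
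\end{proof}

\end{document}
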